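# Learning Hypergraphs of Any Rank from Polynomially Many Cut Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact learning of a weighted hypergraph with $n$ vertices and $s$ edges of size at most $d$ from *cut queries*. Known algorithms either pay a factor exponential in $d$ or restrict how edges overlap. We give a deterministic polynomial-time algorithm that makes $O(s^{3/2}d\log n)$ queries and returns a hypergraph with the same cut function. It allows arbitrary positive weights and is told neither $s$ nor $d$.

The algorithm builds on the refine-and-prune method that Erginbas, Kang, Polito and Ramchandran developed for edge-count queries. Cut values do not determine the bin sums on which that method relies. We therefore keep every bin used by some nonnegative solution, and prove that only $O(s^{3/2})$ bins survive. This count is tight. We also show that an algorithm correct on all hypergraphs needs $\Omega(s^{1.088})$ queries, even when $n=O(\log s)$. Thus the gap between cut queries and edge-count queries is polynomial. As an application, we recover exactly every edge with more than $3\log_2 s+O(1)$ vertices, and every hypergraph whose edges have even size.

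## 1 Introduction

A cut query names a set of vertices in a hidden hypergraph and returns the total weight of the edges with a vertex on each side. Learning from these queries, also called hypergraph sketching, is a standard task in the learning of set functions (Stobbe and Krause, 2012; Kocaoglu et al., 2014; Li and Ramchandran, 2015). For graphs, the cost is nearly linear in the number of edges. For $s$ edges of size up to $d$, the sparse Fourier transform uses $O(2^dsd\log n)$ queries (Amrollahi et al., 2019). This is superpolynomial once $d\gg\log(sn)$, although the hypergraph still has a short description.

Do polynomially many cut queries suffice for every rank? To our knowledge this was open even with unlimited computation. We show that they do, and that polynomial time suffices.

**The Möbius approach.** Erginbas et al. (2026) obtained $O(sd\log n)$ queries for a different oracle, which reports the weight of the edges *inside* a set. They sort the possible edges into bins, split the bins repeatedly, and compute the weight of each new bin from a few queries. Positive weights cannot cancel, so a bin of weight zero can be discarded. At most $s$ bins remain at any stage.

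**Cut queries.** Two things go wrong for cuts. The cut function of one edge of size $d$ has at least $2^d-2$ nonzero Möbius coefficients, so it is not sparse. Moreover, different hypergraphs can have the same cuts. No number of queries then determines the weight of a bin, or even whether it is empty. We prune only what can be proved empty. **We keep a bin whenever some hypergraph with the correct cuts uses it, and show that all such hypergraphs together use only $O(s^{3/2})$ bins.**

### 1.1 Main Contributions

1. **Polynomial query complexity for every rank.** A deterministic polynomial-time algorithm learns every hypergraph up to cut equivalence with $O(s^{3/2}d\log n)$ queries (Theorem 6).
2. **A tight bound on ambiguity.** Only $O(s^{3/2})$ sets occur as edges of hypergraphs with the same cuts as a given $s$-edge hypergraph. Complete graphs attain this bound (Theorem 5).
3. **Lower bounds.** Every algorithm correct on all hypergraphs needs $\Omega(s^{1.088})$ queries (Theorem 7). Among deterministic algorithms of this kind, bin refinement is optimal up to a factor $O(n)$ for all $n$ and $s$ (Theorem 8).
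4. **Application to hypergraph reconstruction.** All edges above a logarithmic size are recovered with their weights. Hypergraphs with even edge sizes are recovered exactly, with no bound on the rank (Corollary 9).

### 1.2 Related Works

**Learning from cuts.** Optimal query bounds are known for graphs (Choi and Kim, 2010; Mazzawi, 2010). Fourier methods for hypergraphs pay for the $2^{d-1}$ coefficients of each edge. Our bound improves on $O(2^dsd\log n)$ when $2^d\gg\sqrt s$, and the Fourier bound remains better for smaller $d$.

The closest recent work is by Chakrabarty and Liao (2026). They exhibit distinct hypergraphs with equal cuts, and use a Möbius transform to handle even edge sizes at bounded rank. They also learn *linear* hypergraphs, in which two edges share at most one vertex, with $O(sd\log n)$ queries when all edges have size at least four. We make no assumption on sizes or intersections. The automata learner of Beimel et al. (2000) applies to cut functions of any rank, but also needs equivalence queries.

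**Techniques.** Our bin refinement follows Erginbas et al. (2026), who build on Wendler et al. (2021). We split by pooling vertices, where they use general group tests. Replacing sparsity by nonnegativity in a linear program is familiar from Donoho and Tanner (2005), although our programs can have many solutions. The sign condition behind Lemma 3 is the even-order submodularity studied by Yamaguchi (2016). The table of mixed differences that we use is the extended truth vector of switching theory (Davio et al., 1978). Lemma 2 is the basis-propagation method of Raz and Shpilka (2005). The main new ingredient is Theorem 5.

## 2 Preliminaries

Logarithms are to base two. We identify a subset of the $n$-element vertex set $V$ with its indicator $x\in\{0,1\}^V$. Write $x^T=\prod_{i\in T}x_i$ and $\bar x^T=\prod_{i\in T}(1-x_i)$.

### 2.1 Hypergraphs and Cut Functions

A hypergraph $H$ assigns a weight $w_T\ge0$ to each $T\subseteq V$ with $|T|\ge2$. Its edges are the sets of positive weight, and $\deg_H(v)$ counts the edges containing $v$. A query at $x$ returns

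$$\mathrm{cut}_H(x)=\sum_T w_T\,\mathrm{cut}_T(x),\qquad \mathrm{cut}_T(x)=1-x^T-\bar x^T.$$

The target has $s\ge1$ edges. For running times we assume rational weights, and "polynomial" refers to $n$, $s$ and the bit length of the weights.

**Definition 1 (Equivalence and Candidates).** Two hypergraphs are **equivalent** if they have the same cut function. A **candidate** of $H$ is an edge of some hypergraph equivalent to $H$, however many edges that hypergraph has. Let $\mathcal F(H)$ be the family of candidates, and let

$$\mathcal F_v(H)=\{T\setminus\{v\}: v\in T\in\mathcal F(H)\}.$$

*Example: Triangles.* An edge $\{a,b,c\}$ of weight $2$ is equivalent to a triangle of unit-weight pairs. Hence every triple is a candidate of the complete graph, which therefore has $\Omega(s^{3/2})$ candidates.

**Lemma 1 (Star Basis).** *Fix $v\in V$. The functions $\mathrm{cut}_T$ with $v\in T$ and $|T|\ge2$ form a basis of the functions that are invariant under complementation and vanish at $\emptyset$.*

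*Proof.* Setting $x_v=1$ gives the functions $1-x^{T\setminus\{v\}}$, which are independent. Their number, $2^{n-1}-1$, is the dimension of the space. ∎

### 2.2 Quotients and Bin Sums

**Definition 2 (Bins and Quotients).** Let $\mathcal P$ be a partition of $V$. The **bin** of $T\subseteq\mathcal P$ consists of the vertex sets that meet exactly the parts in $T$. The **quotient** $H/\mathcal P$ is the hypergraph on $\mathcal P$ that gives each $T$ with $|T|\ge2$ the total weight of its bin.

A quotient has at most $s$ edges. One cut query to $H$ answers one cut query to $H/\mathcal P$. We choose queries using the next lemma.

**Lemma 2 (Test Sets).** *Given $M$ conjunctions of literals, one can compute in polynomial time at most $M$ points such that every linear combination vanishing on these points vanishes everywhere.*

*Proof.* For a prefix $y\in\{0,1\}^i$, let $c(y)\in\{0,1\}^M$ record which conjunctions $y$ does not violate. Maintain a set of prefixes whose vectors span all $c(y)$ of length-$i$ prefixes. Appending a fixed bit multiplies $c(y)$ by a fixed diagonal matrix, so the one-bit extensions span the next level. Gaussian elimination reduces them to at most $M$. At level $n$ we obtain the required points. ∎

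### 2.3 Mixed Differences

A *pattern* is a vector $z\in\{0,1,\partial\}^V$. Let $Z_0,Z_1,U$ be the positions of its three symbols, and call $|U|$ its *order*. The number $D_zf$ is obtained by setting the variables in $Z_0$ to $0$, setting those in $Z_1$ to $1$, and taking the difference $f|_{x_i=1}-f|_{x_i=0}$ in every $i\in U$.

**Definition 3 (Covering and Corners).** A set $e$ covers $z$ **positively** if $U\subseteq e\subseteq U\cup Z_1$, and **negatively** if $U\subseteq e\subseteq U\cup Z_0$. It **covers** $z$ if either holds. The **corners** of $T$ are the patterns it covers positively.

A corner of $T$ thus has $1$ or $\partial$ inside $T$, and $0$ or $1$ outside. Every set has exactly $2^n$ corners.

**Lemma 3 (Witness Edges).** *If $T\in\mathcal F(H)$, every corner of $T$ of positive even order is covered by an edge of $H$.*

*Proof.* Working one variable at a time shows that $D_zx^e$ is the indicator of positive covering. Likewise, $D_z\bar x^e$ is $(-1)^{|U|}$ times the indicator of negative covering. For positive even order, therefore,

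$$-D_z\mathrm{cut}_H=\sum_e w_e\big(\mathbf 1[e\text{ covers }z\text{ positively}]+\mathbf 1[e\text{ covers }z\text{ negatively}]\big).$$

If $z$ is a corner of $T$, this quantity is positive for an equivalent hypergraph having $T$ as an edge. It depends only on the cut function, so it is positive for $H$. ∎

Mixed differences appear only in the analysis. The algorithm never evaluates them.

## 3 Algorithms

The learner maintains a partition $\mathcal P$, the candidate list $\mathcal F=\mathcal F(H/\mathcal P)$, and one hypergraph $G$ equivalent to $H/\mathcal P$. We first show how to split a part, then bound the length of the list, and finally choose the order of the splits.

### 3.1 Refining Bins

**Bin structure.** Suppose a part $v$ is split into $v'$ and $v''$, giving a partition $\mathcal P'$. A candidate containing $v$ has three *children*, obtained by replacing $v$ with $v'$, with $v''$, or with both. Every other candidate is its own child. Let $\mathcal L$ consist of all children together with $\{v',v''\}$.

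> **Algorithm 1: Refine$(v;v',v'')$**
>
> 1. Compute a test set on $\mathcal P\setminus\{v\}$ for the functions $1$, $x^T$ and $\bar x^T$, where $T\in\mathcal F_v$.
> 2. Query each test point, extended by $x_{v'}=1$ and $x_{v''}=0$. Interpolate to obtain the cut function of $H/\mathcal P'$.
> 3. Form the polytope of nonnegative weights on $\mathcal L$ with this cut function.
> 4. Replace $\mathcal F$ by the sets whose maximum weight over the polytope is positive. Replace $G$ by a vertex of the polytope.

**Lemma 4 (Bin Refinement).** *Algorithm 1 computes $\mathcal F(H/\mathcal P')$ and a hypergraph equivalent to $H/\mathcal P'$. It makes at most $2|\mathcal F_v(H/\mathcal P)|+1$ queries. Its running time is polynomial in $n$, $|\mathcal F|$ and the bit length of the weights.*

*Proof.* Let $H'=H/\mathcal P'$, and write the coordinates of $v',v''$ last. Consider

$$g(x)=\mathrm{cut}_{H'}(x,1,0)-\mathrm{cut}_{H'}(x,1,1).$$

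For an edge $e$ of $H'$, put $T=e\setminus\{v',v''\}$. Per unit weight, $e$ contributes to $g$ as follows:

- zero, if $v''\notin e$;
- $x^T-\bar x^T$, if $v''\in e$ and $v'\notin e$;
- $x^T$, if $v',v''\in e$.

In the last two cases, either $T$ is empty or $T\cup\{v\}$ is an edge of $H/\mathcal P$. Thus $g$ lies in the span of the functions in step 1.

The values of $\mathrm{cut}_{H'}$ with $x_{v'}=x_{v''}$ are known from $G$. One query per test point therefore determines $g$, by Lemma 2. This gives all values at $(x,1,0)$, and complementation gives those at $(x,0,1)$.

Now let $K$ be any hypergraph equivalent to $H'$. Merging $v'$ and $v''$ turns it into a hypergraph equivalent to $H/\mathcal P$. Weights do not cancel, so every edge of $K$ except $\{v',v''\}$ maps to a member of $\mathcal F$. Hence all edges of $K$ lie in $\mathcal L$, and the polytope in step 3 is exactly the set of hypergraphs equivalent to $H'$.

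Apply Lemma 2 to $1,x^T,\bar x^T$ for $T\in\mathcal L$. It describes the polytope by nonnegativity and at most $2|\mathcal L|+1$ equations. Their coefficients are $0$ or $1$, and their right-hand sides are cut values of $H$ that we can now compute. Step 4 takes $O(|\mathcal L|)$ linear programs. Since all right-hand sides are true cut values, bit lengths do not accumulate between calls. ∎

### 3.2 Counting the Surviving Bins

One refinement could triple the list. Pruning prevents this growth from compounding.

**Theorem 5 (Candidate Count).** *For every hypergraph $H$ with at most $s$ edges and every vertex $v$,*

$$|\mathcal F(H)|=O(s^{3/2}),\qquad |\mathcal F_v(H)|=O\big(\deg_H(v)\sqrt s\big).$$

*The constants do not depend on $n$, the edge sizes or the weights.*

*Proof.* *(Sketch.)* By Lemma 3, the edges of $H$ cover the corners of positive even order of every candidate. Suppose first that corners of both parities were covered. An induction on the vertices shows that $A\ge1$ positively covering sets and $B\ge1$ negatively covering sets can do this for at most $2(A\sqrt B+B\sqrt A)$ sets.

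To remove the parity restriction, we use a vertex common to many candidates. Giving it the symbol $1$ or $\partial$ sets the parity as desired. Every large candidate reaches such a vertex during the induction. Small candidates are counted through their subsets. Appendix A.1 gives the full proof. ∎

### 3.3 The Full Learner

Halving parts keeps the number of refinements involving any one edge small. A part with cut value zero may still hide whole components, so we search all such parts together.

> **Algorithm 2: LearnCut**
>
> Start with $\mathcal P=\{V\}$, $\mathcal F=\emptyset$ and $G$ empty. Label the vertices with distinct $\lceil\log n\rceil$-bit strings. Repeat:
>
> 1. If a part $v$ has at least two vertices and $\mathrm{cut}_G(\{v\})>0$, split it into halves and call Refine.
> 2. Otherwise, let $Z$ be the union of the parts with cut value zero. For every bit position $j$, query the set $Z^{(j)}$ of vertices in $Z$ whose $j$th bit is $1$.
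>    - If all answers are zero, return $G$, with the vertices of $Z$ isolated.
>    - If the answer for $j$ is positive, merge the parts inside $Z$ and call Refine$(Z;Z^{(j)},Z\setminus Z^{(j)})$.

**Theorem 6 (LearnCut Correctness and Complexity).** *Let $H$ have $s$ edges of size at most $d$. Without being given $s$ or $d$, Algorithm 2 computes $\mathcal F(H)$ and an equivalent hypergraph with $O(s^{3/2})$ edges. It is deterministic, runs in polynomial time, and makes*

$$O\Big(\sqrt s\,\log n\sum_{e}|e|\Big)=O(s^{3/2}d\log n)$$

*cut queries.*

*Proof.* *Correctness.* A part with cut value zero belongs to no candidate. Merging such parts therefore leaves $\mathcal F$ and $G$ valid, and Lemma 4 preserves them through each split.

In step 2, every part outside $Z$ is a singleton, and every edge meeting $Z$ lies inside $Z$. If such an edge exists, two of its vertices differ in some bit, so some answer is positive. At termination, then, $Z$ is isolated and the quotient is $H$ on the remaining vertices.

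*Query complexity.* Call an edge of $H$ *exposed* once it meets two parts. Every part meeting an exposed edge has positive cut value and is never merged. So the edge stays exposed. Each execution of step 2 except the last exposes a new edge, and each costs at most $\lceil\log n\rceil+1$ queries. Their total cost is $O(s\log n)$.

Suppose step 1 splits a part $v$ that meets $D$ exposed edges. Then $D\ge1$ and $\deg_{H/\mathcal P}(v)\le D$. By Lemma 4 and Theorem 5, the split costs $O(D\sqrt s)$ queries. For each of these edges $e$, charge $O(\sqrt s)$ to a pair $(e,a)$ with $a\in e\cap v$. The part containing $a$ is halved and never grows again, so each pair is charged at most $\lceil\log n\rceil$ times.

*Time complexity.* The same charging bounds the number of refinements by $O(sd\log n)$. Every list has $O(s^{3/2})$ members, so each refinement takes polynomial time. ∎

## 4 Lower Bounds

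With edge-count queries, $O(sn)$ queries suffice and $s$ need not be known. No such guarantee is possible for cuts.

**Theorem 7 (Query Complexity Lower Bound).** *For every $m\ge2$ there is a hypergraph $H$ with $n=3m$ vertices and $3^m\le s\le2(27/4)^m$ edges with the following property. Any algorithm that learns the cut function of every $n$-vertex hypergraph with probability at least $2/3$ makes, in expectation, at least*

$$(2^{n-1}-1)/3=\Omega(s^{1.088})$$

*queries on $H$.*

*Proof.* *(Sketch.)* We weight the sets of size at most $n/3$ or at least $2n/3$ so that an equivalent hypergraph uses every possible edge. Any single nontrivial cut value can then be perturbed while all weights stay positive. See Appendix A.2. ∎

The exponents in Theorems 6 and 7 differ. Nevertheless, refinement is close to optimal whatever the true exponent is. Let $Q(n,s)$ be the least worst-case cost on hypergraphs with at most $s$ edges, over deterministic algorithms correct on all $n$-vertex hypergraphs.

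**Theorem 8 (Near-Optimality of Refinement).** *On a hypergraph with at most $s$ edges, any sequence of $n-1$ calls to Refine leading from $\{V\}$ to singletons makes at most $(n-1)(2Q(n,s)+1)$ queries.*

*Proof.* By Lemma 4, it suffices to show $|\mathcal F_v(K)|\le Q(n,s)$ for every quotient $K$. Pad $K$ to $n$ vertices with isolated ones. Averaging equivalent hypergraphs gives an equivalent $K'$ in which every candidate has positive weight.

Suppose an algorithm makes fewer than $|\mathcal F_v(K)|$ queries on $K$. Some nontrivial combination of the functions $\mathrm{cut}_T$, with $v\in T\in\mathcal F(K)$, vanishes on all its queries. By Lemma 1 this combination is not the zero function. Adding a small multiple of it to $K'$ keeps the weights nonnegative and changes the cut function, but changes no answer. The algorithm errs on one of the two hypergraphs. ∎

**Remark 1 (Knowing $s$).** Theorems 7 and 8 concern algorithms that, like ours, receive no bound on the number of edges. The perturbed hypergraphs can have more than $s$ edges, so these proofs do not apply when such a bound is promised.

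## 5 Application to Hypergraph Reconstruction

Equivalence is the most that cut queries can reveal in general. In the following cases it identifies the edges themselves.

**Corollary 9 (Exact Recovery).** *Within the query bound of Theorem 6 and in polynomial time, one can recover:*

1. *the true weight of every set with more than $3\log s+C$ vertices, where $C$ is an absolute constant;*
2. *the whole of $H$, if all its edges are promised to have even size.*

*Proof.* Let $w$ and $w'$ be the weights of $H$ and of the output, and put

$$r(x)=\sum_T(w_T-w'_T)\big(x^T-\tfrac12\big).$$

Equivalence says that $r(\mathbf 1-x)=-r(x)$. By Theorem 5, $r$ has $O(s^{3/2})$ monomials. If $r\ne0$, the uncertainty principle in Lemma 13 gives $2^{\deg r}=O(s^3)$. This proves the first claim.

For even $|T|$, the top-degree term of $\mathrm{cut}_T$ is $-2x^T$, so these functions are independent. Thus $H$ is the only equivalent hypergraph supported on the even members of $\mathcal F(H)$. Lemma 2 and a linear system recover it. ∎

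The logarithmic threshold is necessary up to a constant factor. In the construction for Theorem 7, sets of size $\Theta(\log s)$ have undetermined weights.

## 6 Conclusion and Open Questions

Hypergraph cut functions of any rank can be learned exactly and properly, in deterministic polynomial time, from cut queries alone. Bin refinement works without identifiable bin sums because nonnegativity confines all solutions to a short list.

**Open questions and future directions.**

- **The exponent.** Up to polynomial factors in $n$, the optimal exponent of $s$ lies between $1.088$ and $3/2$. We do not determine it.
- **A known sparsity bound.** Do $s\cdot\mathrm{poly}(d,\log n)$ queries suffice when at most $s$ edges are promised?
- **Noise and direction.** Our interpolation needs exact answers, and Lemma 3 needs undirected edges. Can either requirement be removed?

## A Missing Proofs

### A.1 Proof of the Candidate Count

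For nonnegative integers $A,B$, define

$$\Phi(A,B)=\begin{cases}2(A\sqrt B+B\sqrt A)&\text{if }AB>0,\\ A+B&\text{otherwise.}\end{cases}$$

**Lemma 10 (Splitting Inequality).** *Let $A=A_0+A_1$ and $B=B_0+B_1$, with all terms nonnegative integers. Put $\Phi_0=\Phi(A_0,B)$, $\Phi_1=\Phi(A,B_0)$ and $\Phi_\partial=\Phi(A_1,B_1)$. Then*

$$\min(\Phi_0,\Phi_1)+\min(\Phi_1,\Phi_\partial)\le\Phi(A,B).\tag{1}$$

*Proof.* Write $\Phi=\Phi(A,B)$.

*Step 1: Boundary cases.* Increasing either argument by one increases $\Phi$ by at least one. If $B_1=0$, this gives $\Phi_0+\Phi_\partial=\Phi_0+A_1\le\Phi$. If $A_1=0$, it gives $\Phi_1+\Phi_\partial\le\Phi$.

So assume $A_1,B_1\ge1$. If $B_0=0$, then $2\Phi_1=2A\le\Phi$. If $A_0=0$ and $B_0\ge1$, then $\Phi_0=B$. One of $B_0,B_1$ is at most $B/2$, so

$$\min(\Phi_1,\Phi_\partial)\le2A\sqrt B+B\sqrt A\le\Phi-B.$$

Each of these bounds implies (1).

*Step 2: Normalization.* Now all four terms are positive. Set

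$$a=\sqrt{A_1/A},\quad b=\sqrt{B_1/B},\quad a_0=\sqrt{1-a^2},\quad b_0=\sqrt{1-b^2}.$$

With $L=2A\sqrt B$ and $R=2B\sqrt A$, we have $\Phi=L+R$ and

$$\Phi_0=a_0^2L+a_0R,\qquad \Phi_1=b_0L+b_0^2R,\qquad \Phi_\partial=a^2bL+ab^2R.$$

*Step 3: The case $ab\ge5/8$.* The AM–GM inequality gives $a^4+b^2\ge3(a^4b^4/4)^{1/3}>1$, since $(5/8)^4>4/27$. Hence $b_0\le a^2$. Symmetrically, $a_0\le b^2$. Therefore $\Phi_0+\Phi_1\le L+R$, which implies (1).

*Step 4: The case $ab<5/8$.* The left side of (1) is at most

$$\frac{a\Phi_0+b\Phi_1}{a+b}+\Phi_\partial.$$

We show that the coefficient of $L$ is at most one. The coefficient of $R$ follows by exchanging $a$ and $b$. The required inequality rearranges to $a^2b^2\le a^3(1-b)+b(1-b_0)$. Dividing by $a^2b^2$, it becomes

$$r\alpha+\beta/r^2\ge1,\qquad\text{where}\quad r=ab,\quad \alpha=\frac{1-b}{b^3},\quad \beta=b(1-b_0)\ge\frac{b^3}{2}.$$

If $b\le11/16$, the two summands have product at least $(1-b)/(2r)\ge1/4$, so their sum is at least one.

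If $b>11/16$, then $\alpha<1$ and $2\beta/r^3\ge(b/r)^3>1$ for every $r\in(0,5/8]$. The sum is thus decreasing in $r$, and is at least

$$\psi(b)=\tfrac58\,(b^{-3}-b^{-2})+\tfrac{64}{25}\,b\big(1-\sqrt{1-b^2}\big).$$

Both summands are convex on $(0,1)$: the first by differentiation, and the second because its power series has nonnegative coefficients. Direct calculation gives $\psi(3/4)=1.0204\ldots$ and $\psi'(3/4)=0.0808\ldots$. The tangent at $3/4$ shows that $\psi(b)\ge1.02-0.09/16>1$ for $b>11/16$. ∎

**Removing a vertex.** Let $\mathcal A,\mathcal B$ be multisets of $A$ and $B$ sets. Say that the pair $(\mathcal A,\mathcal B)$ covers a pattern if a member of $\mathcal A$ covers it positively or a member of $\mathcal B$ covers it negatively.

Order the vertices and let $i$ be the first. For any family $\mathcal C$, let $\mathcal C_0$ consist of the members avoiding $i$. Let $\mathcal C_1$ consist of the members containing $i$, with $i$ deleted. Suppose $(\mathcal A,\mathcal B)$ covers $z$. By Definition 3, the rest of $z$ is covered by the following pair, where unions are of multisets.

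| $z_i$ | Covering pair | Sizes |
|---|---|---|
| $0$ | $(\mathcal A_0,\ \mathcal B_0\cup\mathcal B_1)$ | $(A_0,B)$ |
| $1$ | $(\mathcal A_0\cup\mathcal A_1,\ \mathcal B_0)$ | $(A,B_0)$ |
| $\partial$ | $(\mathcal A_1,\ \mathcal B_1)$ | $(A_1,B_1)$ |

**Lemma 11 (All Corners).** *If $(\mathcal A,\mathcal B)$ covers every corner of every member of a family $\mathcal C$ of distinct sets, then $|\mathcal C|\le\Phi(A,B)$.*

*Proof.* Induct on the number of vertices. With no vertices, $|\mathcal C|\le1$, and equality forces $A+B\ge1$.

Otherwise, a corner of a member of $\mathcal C_0$ extends to a corner of the original set by either $0$ or $1$. Induction gives $|\mathcal C_0|\le\min(\Phi_0,\Phi_1)$. For $\mathcal C_1$ the available symbols are $1$ and $\partial$, so $|\mathcal C_1|\le\min(\Phi_1,\Phi_\partial)$. Apply Lemma 10. ∎

**Lemma 12 (Corners of One Parity).** *Fix a parity $\pi$. Suppose a family $\mathcal E$ of $N\ge1$ sets covers every corner whose order has parity $\pi$, for every member of $\mathcal C$.*

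1. *If $k$ has parity $\pi$, at most $2^{k+1}N$ sets of size $k$ are members of $\mathcal C$ or arise from a member by deleting one vertex.*
2. *Only $O(N^{3/2})$ members of $\mathcal C$ have at least three vertices.*

*Proof.* For the first claim, let $U$ be such a set, and consider the $2^{n-k}$ patterns with $\partial$ exactly on $U$. If $U\in\mathcal C$, all are corners of $U$ and hence covered. If $U\cup\{i\}\in\mathcal C$ with $i\notin U$, those with $z_i=1$ are covered. So are the others, because exchanging $0$ and $1$ throughout a pattern exchanges positive and negative covering. Each member of $\mathcal E$ covers at most $2^{n+1}$ patterns, which gives the bound.

For the second claim, discard the members with fewer than three vertices. Let $Y\ge1$ be the number remaining, and put $t=(\log Y)/12$.

*Step 1: Small sets.* The Loomis–Whitney inequality says that a finite set $X$ of $k$-tuples satisfies $|X|^{k-1}\le\prod_j|X_{-j}|$, where $X_{-j}$ is its projection deleting coordinate $j$. Apply it to sorted tuples. A family of $k$-sets with at most $M$ distinct $(k-1)$-subsets then has at most $M^{k/(k-1)}$ members.

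Use the first claim at size $k$ or $k-1$, whichever has parity $\pi$. In either case $\mathcal C$ has at most $(2^{k+1}N)^{k/(k-1)}$ members of size $k$. The members of size at most $t$ therefore number at most

$$64N^{3/2}+\sum_{4\le k\le t}(2^{k+1}N)^{4/3}=O\big(N^{3/2}+Y^{1/9}N^{4/3}\big).$$

*Step 2: Marking large sets.* Put $\kappa=2^{12}$, and mark members recursively. With no vertices left, mark nothing. If $|\mathcal C_1|\ge|\mathcal C|/\kappa$, mark every member. Otherwise, mark a member exactly when it is marked in $\mathcal C_0$ or $\mathcal C_1$.

Follow an unmarked member $T$ through this recursion. At each vertex of $T$, the current family shrinks by a factor greater than $\kappa$, and it never becomes empty. Hence $\kappa^{|T|}\le Y$. Every member with more than $t$ vertices is thus marked.

*Step 3: Counting marked sets.* We prove the following for any family $\mathcal C$ and either parity. If $(\mathcal A,\mathcal B)$ covers all its corners of that parity, then at most $\kappa\Phi(A,B)$ members are marked. We induct on the number of vertices; the base case is immediate.

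Suppose $|\mathcal C_1|\ge|\mathcal C|/\kappa$. Any corner of a member of $\mathcal C_1$ extends to a corner of the required parity, by choosing $1$ or $\partial$ at the first vertex. Thus $(\mathcal A_0\cup\mathcal A_1,\mathcal B_0\cup\mathcal B_1)$ covers *all* corners of the members of $\mathcal C_1$. Lemma 11 gives $|\mathcal C|\le\kappa|\mathcal C_1|\le\kappa\Phi(A,B)$.

Otherwise, apply induction using the table. The symbols $0$ and $1$ preserve the parity, and $\partial$ reverses it. At most $\kappa\min(\Phi_0,\Phi_1)$ members of $\mathcal C_0$ and $\kappa\min(\Phi_1,\Phi_\partial)$ members of $\mathcal C_1$ are marked. Lemma 10 completes the induction.

*Step 4: Combining the bounds.* Take $\mathcal A=\mathcal B=\mathcal E$. At most $4\kappa N^{3/2}$ members are marked, so

$$Y=O\big(N^{3/2}+Y^{1/9}N^{4/3}\big).$$

If the second term dominates, then $Y^{8/9}=O(N^{4/3})$. In both cases $Y=O(N^{3/2})$. ∎

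**Proof of Theorem 5.** Apply Lemma 12 with even parity to $\mathcal C=\mathcal F(H)$. Let $\mathcal E$ consist of the edges of $H$ and the empty set. Lemma 3 handles positive orders, and the empty set covers all patterns of order zero. We obtain $O(s^{3/2})$ candidates of size at least three. Moreover, at most $8(s+1)$ pairs are candidates or lie inside a candidate triple. This proves the first bound.

Let $D=\deg_H(v)$. If $D=0$, then $\{v\}$ has cut value zero and $\mathcal F_v(H)$ is empty. Otherwise, work on $V\setminus\{v\}$ with $\mathcal C=\mathcal F_v(H)$ and $\mathcal E=\{e\setminus\{v\}:e\ni v\}$, where $e$ ranges over edges. An odd-order corner of a member of $\mathcal C$, extended by $\partial$ at $v$, is a corner of a candidate and has positive even order. The edge supplied by Lemma 3 must contain $v$. Hence Lemma 12 applies with odd parity and $N=D$.

It gives $O(D^{3/2})$ members of size at least three. It also shows that the members of size one or two use at most $4D$ vertices in total. So there are at most $4D$ singletons and at most $8D^2$ pairs. Each pair lies inside a candidate triple, so the number of pairs is at most

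$$\min\{8D^2,\ 8(s+1)\}\le8D\sqrt{s+1}.$$

Since $D\le s$, the total is $O(D\sqrt s)$. ∎

### A.2 Proof of the Lower Bound

**Proof of Theorem 7.** *Step 1: Small and large sizes span.* Call a function on $\{0,\dots,n\}$ *symmetric* if it is invariant under $k\mapsto n-k$. Put

$$u_j(k)=\binom kj+\binom{n-k}j.$$

We claim that the $u_j$ with $j\le m$ or $j\ge2m$ span all symmetric functions.

For even $j$, $u_j$ is a symmetric polynomial of degree exactly $j$. Those with $j\le m$ therefore span the symmetric polynomials of degree at most $m$. By interpolation and symmetrization, such a polynomial can match any symmetric function on the $m-1$ points $m<k<2m$.

For $j\ge2m$ and $k\le n/2$, the value $u_j(k)$ is nonzero exactly when $k\le n-j$. These functions form a triangular basis of the symmetric functions vanishing on $m<k<2m$. The claim follows.

*Step 2: An equivalent hypergraph with every edge.* For $j\ge2$, the complete $j$-uniform hypergraph has cut function $c_j(S)=u_j(0)-u_j(|S|)$. The same formula gives $c_0=c_1=0$. Let $J=\{2,\dots,m\}\cup\{2m,\dots,3m\}$. By Step 1, there are rational $\gamma_j$ with

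$$\sum_{m<j<2m}c_j=\sum_{j\in J}\gamma_jc_j.$$

Let $H$ give weight $1+|\gamma_j|$ to every set of size $j\in J$, and zero to all other sets. Let $H'$ give weight $1+|\gamma_j|-\gamma_j$ to every set of size $j\in J$, and weight one to every set of size strictly between $m$ and $2m$. Then $H$ and $H'$ are equivalent, and every set of size at least two is an edge of $H'$. The entropy bound for binomial sums gives

$$3^m\le\binom{3m}m\le s\le2\sum_{j\le m}\binom{3m}j\le2(27/4)^m.$$

*Step 3: Every cut must be checked.* Fix a nontrivial bipartition $\{S,V\setminus S\}$, and let $\delta_S$ be one on these two sets and zero elsewhere. By Lemma 1, $\delta_S$ is a linear combination of the functions $\mathrm{cut}_T$. For small rational $\varepsilon>0$, perturbing $H'$ thus gives a hypergraph $H_S$ with cut function $\mathrm{cut}_H+\varepsilon\delta_S$.

Run the algorithm on $H$ and $H_S$ with the same random bits. Both runs succeed with probability at least $1/3$, and their outputs then differ. This requires the run on $H$ to query $S$ or its complement. Summing over the $2^{n-1}-1$ bipartitions gives the stated expectation. Finally, $2^n=8^m$ and $\log8/\log(27/4)>1.088$. ∎

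### A.3 An Uncertainty Principle

We include the following elementary fact for completeness and make no claim of novelty for it. Write $\|r\|$ for the number of monomials of a multilinear polynomial $r$, and put $r^*(x)=r(\mathbf 1-x)$.

**Lemma 13.** *If $r\ne0$, then $\|r\|\,\|r^*\|\ge2^{\deg r}$.*

*Proof.* Induct on the number of variables. Constants are immediate, so let $k=\deg r\ge1$. Choose a variable $x_i$ in a monomial of degree $k$. Write $r=p+x_iq$, where $p,q$ do not involve $x_i$ and $\deg q=k-1$. Then

$$\|r\|=\|p\|+\|q\|\ge\|p+q\|,\qquad \|r^*\|=\|(p+q)^*\|+\|q^*\|\ge\|p^*\|.$$

For both $h=p$ and $h=p+q$, these relations give

$$\|r\|\,\|r^*\|\ge\|h\|\,\|h^*\|+\|q\|\,\|q^*\|.$$

The two choices of $h$ differ by $q$, so one of them is nonzero and has degree at least $k-1$. For that choice, induction bounds each summand below by $2^{k-1}$. ∎
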